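# Type 1 versus Type 2 Regret in Intermediate-Rank Channel Allocation with Latent Clusters: A Moment Matching Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station that serves a user of priority $D$ must learn the channel with the $D$-th largest mean reward at each of $S$ locations, which form $C\ge2$ hidden clusters. Zhou et al. score such a policy in two ways. Type 1 regret adds the absolute errors, while Type 2 regret lets errors of opposite sign cancel inside a cluster. They bound the second by the first. We determine how much smaller the worst-case Type 2 regret can be, and at what cost. We assume uniform arrivals, fixed numbers of channels (at least four), contexts and clusters, no rare contexts, large $S$, and a known horizon $n$ exceeding a constant multiple of $S\ln S$. We also assume that the best and worst channels stay a fixed distance from the target. For $n\ge S^2$, up to a factor $O(\sqrt{\ln S})$, the minimax Type 2 regret is $\sqrt n\,S^{1/2-1/(2C)}$ for equal clusters and $\sqrt n\,S^{1/2-1/(4C-2)}$ for arbitrary clusters. The minimax Type 1 regret is $\sqrt{Sn}$ up to the same factor. For $C\ge3$ the two criteria conflict: the worst-case regrets of every policy satisfy $\mathcal R^1(\mathcal R^2)^{C-2}=\Omega((Sn/\ln S)^{(C-1)/2})$. One family of algorithms attains the whole resulting frontier up to factors polylogarithmic in $S$.**

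***Index Terms*—Channel allocation, Latent bandits, Contextual bandits, Lower bounds, Method of moments, Pareto frontier.**

## I. Introduction

Mobile networks offer several grades of service, and the quality of experience (QoE) of a channel depends on where the user is. Zhou et al. [1] capture both facts in a latent contextual bandit. A user of priority $D$ is entitled to the channel with the $D$-th largest mean QoE. Locations with the same channel statistics form a cluster, but the base station (BS) knows neither the clusters nor their statistics.

A user of intermediate priority can be served too well or too badly, so there are two notions of regret. Type 1 regret charges every deviation from the entitled QoE. Type 2 regret charges only the net deviation of each cluster, as a contract on average service would. The analysis in [1] treats the two together through the inequality $\mathcal R^2\le\mathcal R^1$.

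Improving on this inequality is difficult when clusters are latent. The BS has to balance the account of each cluster without knowing which locations belong to it. In the worst case, the clusters differ by less than the sampling error at any one location, so membership cannot be learned. We show that the accounts can still be balanced to polynomially better accuracy. With three or more clusters, however, this requires deliberately allocating channels far from the target.

Under the assumptions of Section III, let $\rho_1$ and $\rho_2$ be the two worst-case regrets divided by $\sqrt{Sn}$. Put $p=C$ for equal clusters, as in [1, Theorem 2], and $p=2C-1$ for arbitrary clusters. We prove the following.

1) Every policy has $\rho_1=\Omega(1)$ and $\rho_2=\Omega(S^{-1/(2p)})$.

2) For $C\ge3$, every policy has $\rho_1\rho_2^{C-2}=\Omega((\ln S)^{-(C-1)/2})$, even if it knows the cluster distributions. A policy that is optimal for Type 1 regret therefore gains at most logarithmic factors from cancellation.

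3) For $C\ge3$, these inequalities and the trivial bound $\mathcal R^1\le n$ are the only constraints, up to powers of $\ln S$. For $C=2$ and $n\ge S^2$, one policy is optimal for both criteria within $O(\sqrt{\ln S})$.

For example, take three equal clusters and $n\ge S^2$, and ignore logarithms. The Type 2 regret can be lowered from $\sqrt n\,S^{1/2}$ to $\sqrt n\,S^{1/3}$ and no further. Doing so raises the Type 1 regret to $\sqrt n\,S^{2/3}$.

Section II reviews earlier work, and Section III gives the model. Sections IV and V prove the lower and upper bounds. Section VI combines them, and Section VII concludes.

## II. Related Works

Gai and Krishnamachari [2] introduced the two regrets for a single bandit and gave them a common logarithmic bound. Their definitions place all expectations inside the absolute value. We follow [1], where the random channel choices stay inside it. The bounds in [1] depend on the gaps between channels, whereas ours are uniform over the gaps near the target.

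Latent bandits were studied by Maillard and Mannor [3]. Worst-case guarantees with unknown clusters were obtained by Pal et al. [4], Lee et al. [5], and recently Lu and Zhang [6]. These works target the best arm. In that case the two regrets coincide, and the rate in $S$ and $n$ is $\sqrt{Sn}$ up to logarithms. To our knowledge, neither a cluster-dependent exponent for Type 2 regret nor the frontier proved here has appeared before.

Our exponents $1/(2p)$ come from mixture estimation. Heinrich and Kahn [7] and Wu and Yang [8] obtained $1/(4C-2)$ for estimating a mixing measure. Hundrieser et al. [9] obtained $1/(2C)$ for uniform weights. We borrow the projection of empirical moments onto valid mixtures from [8]. Moment-matched priors for nonsmooth functionals appear in Lepski et al. [10] and Cai and Low [11]. Estimating the mixture does not by itself tell the BS how to serve an unlabelled location. For that step, we prove a moment inequality that controls the remainder of Kergin interpolation [12], [13].

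The closest analogue of our trade-off is the one between bias and mean absolute deviation studied by Derumigny and Schmidt-Hieber [14], which compares two distributions. Our proof uses a finite difference across all $C$ clusters, and this produces the exponent $C-2$. Our algorithm also uses phased elimination in the style of [15] and an exponential drift argument as in [16].

## III. System Model

There are $S$ locations, $K$ contexts and $N\ge4$ channels. The rank satisfies $2\le D\le N-1$. In each slot $t\le n$, the BS observes a uniformly random location $s_t$ and an independent context $y_t$. These pairs are i.i.d., and each context has probability at least $q_0>0$. The BS allocates a channel $i_t$ and observes a freshly drawn reward $r_t\in[0,1]$ with mean $\mu_{i_t,y_t,s_t}$.

The locations are partitioned into unknown clusters $\mathcal S_1,\dots,\mathcal S_C$, with $C\ge2$. Reward distributions depend on a location only through its cluster. No separation between clusters is assumed.

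Let $\mu^*_{k,s}$ be the $D$-th largest of $\mu_{1,k,s},\dots,\mu_{N,k,s}$. Cancellation needs channels on both sides of this target. We therefore assume a *headroom* $h\in(0,1/4]$:
$$\max_i\mu_{i,k,s}\ge\mu^*_{k,s}+h,\qquad \min_i\mu_{i,k,s}\le\mu^*_{k,s}-h\qquad\text{for all }k,s.\tag{1}$$
The other channels may be arbitrarily close to the target.

With $g_t=\mu_{i_t,y_t,s_t}-\mu^*_{y_t,s_t}$, the expected regrets of [1], summed over clusters, are
$$\mathcal R^1=\mathbb E\sum_{t=1}^n|g_t|,\qquad \mathcal R^2=\sum_{c=1}^C\mathbb E\Big|\sum_{t:\,s_t\in\mathcal S_c}g_t\Big|.\tag{2}$$

We consider two classes of instances. In the *equal* class, every cluster has $S/C$ locations. In the *arbitrary* class, the sizes are unrestricted and may be zero. A policy may know the class and $n,S,N,K,C,D,h,q_0$.

TABLE I: Main Notations

| Notation | Definition |
|---|---|
| $m$ | $n/S$ |
| $p$ | $C$ in the equal class, $2C-1$ in the arbitrary class |
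| $\bar{\mathcal R}^1,\bar{\mathcal R}^2$ | suprema of (2) over the class, for a given policy |
| $\rho_1,\rho_2$ | $\bar{\mathcal R}^1/\sqrt{Sn}$ and $\bar{\mathcal R}^2/\sqrt{Sn}$ |

All constants, including those hidden by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on $N,K,C,h,q_0$. Throughout, we assume
$$n\ge A_0S\ln S,\qquad S\ge S_0,\tag{3}$$
where first $A_0$ and then $S_0$ are chosen as sufficiently large constants.

## IV. Lower Bounds with Unknown Clusters

### A. The Hard Instances

Replacing each reward $r$ by $1-r$ exchanges the ranks $D$ and $N+1-D$, so we may assume $D\le N-2$. Rewards will not depend on the context.

Let $D-1$ channels always pay $1$ and $N-D-1$ channels always pay $0$. Call these channels *extreme*. One further channel always pays $1/2$. The remaining *uncertain* channel is Bernoulli with mean $1/2+z_s$ at location $s$, where $|z_s|\le\delta\le1/4$. The target is $1/2+z_s^+$, and (1) holds.

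Let $n_s$ count the visits to $s$. By (3) and Chernoff's bound, with probability at least $1/2$,
$$m/2\le n_s\le2m\quad\text{for all }s.$$
We condition on this event throughout the section, which at most doubles either regret.

For each $s$, draw in advance $\lfloor2m\rfloor$ independent signs $\xi_{s,j}$ with mean $2z_s$. On visit $j$, the uncertain channel pays $(1+\xi_{s,j})/2$. The trajectory is a function of these signs and an independent seed, consisting of the arrivals, the contexts and the policy's randomization.

Split the locations into *blocks*, of size $C$ in the equal class and size $1$ in the arbitrary class. Our priors on $z$ are independent across blocks. The signs in one block have density
$$L(z)=\prod_{s,j}(1+2z_s\xi_{s,j})=\sum_{l\ge0}L_l(z)$$
with respect to uniform signs. Here $L_l$ is homogeneous of degree $l$ in both $z$ and $\xi$. Write $\mathbb E_0$ and $\|\cdot\|_\kappa$ for expectation and $L^\kappa$ norm under uniform signs, and put
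$$x=\delta\sqrt{8Cm}.$$
Any choice $x\le1$ gives $\delta\le1/4$.

**Lemma 1.** If $\kappa\ge2$ and $x\sqrt\kappa\le1/2$, then for every $j\ge0$,
$$\Big\|\sum_{l\ge j}L_l(z)\Big\|_\kappa\le2(x\sqrt\kappa)^j.\tag{4}$$
If $x\le1/4$ and two priors on a block have the same mixed moments of all degrees below $p$, their mixture densities satisfy $\mathbb E_0(\sqrt\Lambda-\sqrt{\Lambda'})^2\lesssim x^{2p}$.

*Proof:* A block has at most $2Cm$ signs, so orthogonality gives $\|L_l\|_2^2\le(2Cm)^l(2\delta)^{2l}=x^{2l}$. The hypercontractive inequality [17, Theorem 9.21] states that a polynomial $P$ of degree at most $l$ in uniform signs satisfies $\|P\|_\kappa\le(\kappa-1)^{l/2}\|P\|_2$. Summing a geometric series gives (4).

For the second claim, the terms of degree below $p$ cancel, so $\|\Lambda-\Lambda'\|_4\le4(2x)^p$. By Jensen's inequality,
$$\mathbb E_0\Lambda^{-2}\le\max_z\prod_{s,j}\frac{1+4z_s^2}{(1-4z_s^2)^2}\le e^{4x^2}.$$
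Now use $(\sqrt\Lambda-\sqrt{\Lambda'})^2\le(\Lambda-\Lambda')^2/\Lambda$ and Cauchy–Schwarz. ∎

The trade-off uses the following *label prior*. Let
$$\zeta_c=\frac{(3-2c)\delta}{2C},\qquad \alpha_c=(-1)^{c-1}\binom{C-1}{c-1},\qquad 1\le c\le C.$$
Within each block, sample the $z_s$ uniformly without replacement from $\{\zeta_1,\dots,\zeta_C\}$. Put $\mathcal S_c=\{s:z_s=\zeta_c\}$. Every resulting instance lies in the class under consideration. Only $\zeta_1$ is positive.

**Lemma 2.** Fix a location $s$, and let $\Lambda_c$ be the density of the signs in its block given $z_s=\zeta_c$. If $\kappa\ge2$ and $w=x\sqrt\kappa\le1/2$, then
$$\|\Lambda_c-1\|_\kappa\le2w,\qquad \Big\|\sum_c\alpha_c\Lambda_c\Big\|_\kappa\lesssim w^{C-1},\qquad \Big\|\sum_c\alpha_c\zeta_c\Lambda_c\Big\|_\kappa\lesssim\delta w^{C-2}.\tag{5}$$

*Proof:* Fix the signs. We claim that the average of $L_l(z)$ given $z_s=\zeta_c$ is a polynomial in $\zeta_c$ of degree at most $l$, with coefficients independent of $c$.

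This is clear for blocks of size $1$. For blocks of size $C$, the average is a polynomial of total degree at most $l$ in $\zeta_c$ and the remaining values, and it is symmetric in the latter. By Newton's identities, it is a polynomial in $\zeta_c$ and their power sums, of weighted degree at most $l$. The $j$-th power sum equals $\sum_{c'}\zeta_{c'}^j-\zeta_c^j$, which proves the claim.

The $\zeta_c$ are equally spaced, so $\sum_c\alpha_cP(\zeta_c)=0$ whenever $\deg P\le C-2$. Thus the terms with $l\le C-2$ vanish from the second expression in (5), and those with $l\le C-3$ vanish from the third. All three bounds now follow from (4). ∎

### B. Regret Analysis for Arbitrary Policies

**Theorem 1.** In either class of Section III, every policy satisfies

(a) $\rho_1\gtrsim1$;

(b) $\rho_2\gtrsim S^{-1/(2p)}$;

(c) $\rho_1\rho_2^{C-2}\gtrsim(\ln S)^{-(C-1)/2}$, if $C\ge3$.

*Proof of (a):* Use the label prior with $x=1/16$. Let $T_s$ count the uses of the uncertain channel at $s$. The absolute loss at $s$ is at least $(n_s-T_s)\delta/(2C)$ if $z_s=\zeta_1$, and at least $T_s\delta/(2C)$ if $z_s=\zeta_2$.

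By (5) with $\kappa=2$, the two conditional laws of the trajectory are within $1/2$ in total variation. Hence
$$\Pr(T_s\le n_s/2\mid z_s=\zeta_1)+\Pr(T_s>n_s/2\mid z_s=\zeta_2)\ge1/2.$$
The expected loss at each location is therefore $\gtrsim m\delta$. Summing gives $\bar{\mathcal R}^1\gtrsim n\delta\asymp\sqrt{Sn}$.

*Proof of (b):* We construct two priors whose moments agree below degree $p$.

In the equal class, draw $v$ uniformly from $\{0,\dots,C-1\}$ for each block. Give its $j$-th location the value
$$z=\frac\delta2\Big(\cos\frac{\phi+2\pi(j+v)}C-\cos\frac{2\pi}{3C}\Big).$$
Take $\phi=\pi/3$ for the first prior and $\phi=2\pi/3$ for the second. Each prior produces $C$ equal clusters. A polynomial of degree below $C$ in the block's values is a trigonometric polynomial of degree below $C$ in $(\phi+2\pi v)/C$. Its average over $v$ is its constant term, which does not depend on $\phi$.

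In the arbitrary class, let $z_s=(1-j)\delta/(2C)$ with probability $2^{2-2C}\binom{2C-1}{j}$. Here $j\in\{0,\dots,2C-1\}$ is even for the first prior and odd for the second. Each prior has $C$ atoms. Their moments agree below degree $2C-1$, since a finite difference of that order annihilates those polynomials.

In both classes, $F=\sum_sn_sz_s^+$ is zero under the second prior. Under the first, $F\ge an\delta$ with probability at least $3/4$, for a constant $a>0$. This is immediate in the equal class and follows from Chebyshev's inequality in the arbitrary class.

Choose $x$ as a small constant times $S^{-1/(2p)}$. Squared Hellinger distance is subadditive over independent blocks. By Lemma 1, the two laws of the trajectory are then within $1/4$ in total variation.

The statistic $Y=\sum_t(r_t-1/2)$ differs from $F$ by $\sum_tg_t$ plus a martingale. Under either prior, $\mathbb E|Y-F|\le2\bar{\mathcal R}^2+\sqrt n$. The test that compares $Y$ with $an\delta/2$ has error probabilities summing to at least $3/4$. Markov's inequality gives
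$$\frac34\le\frac14+\frac{4(2\bar{\mathcal R}^2+\sqrt n)}{an\delta}.$$
Since $n\delta\asymp\sqrt{Sn}\,S^{-1/(2p)}\ge\sqrt n\,S^{1/4}$, the term $\sqrt n$ is negligible for large $S$. This proves (b).

*Proof of (c):* Use the label prior with $\kappa=\ln S$ and $w=x\sqrt\kappa\in(0,w_0]$, where $w_0\le1/16$ is a small constant. Let $U_s$ be the sum of $r_t-1/2$ over the uses of extreme channels at $s$. Then
$$\sum_{t:\,s_t=s}g_t=U_s+T_sz_s-n_sz_s^+.$$

Each use of an extreme channel costs at least $1/4$, so their total number $V$ has mean at most $8\bar{\mathcal R}^1$. Put $\tau=16\bar{\mathcal R}^1$ and $I=\mathbb 1\{V\le\tau\}$. Then $\mathbb EI\ge1/2$ and $\sum_sI|U_s|\le\tau$.

Fix $s$, and let $\mathbb E_c$ condition on $z_s=\zeta_c$. Extend $\mathbb E_0$ and the norms to whole trajectories by making the block of $s$ uniform and leaving the other blocks under the prior. Define
$$e_{s,c}=\mathbb E_c\big[I(U_s+T_s\zeta_c-n_s\zeta_c^+)\big].$$
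Since $C^{-1}\sum_se_{s,c}=\mathbb E[I\sum_{t:s_t\in\mathcal S_c}g_t]$, we have
$$\Big|\sum_s\sum_c\alpha_ce_{s,c}\Big|\lesssim\bar{\mathcal R}^2.\tag{6}$$
On the other hand, $I$, $U_s$ and $T_s$ are functions of the trajectory, so
$$\sum_c\alpha_ce_{s,c}=\mathbb E_0\Big[IU_s\sum_c\alpha_c\Lambda_c\Big]+\mathbb E_0\Big[IT_s\sum_c\alpha_c\zeta_c\Lambda_c\Big]-\zeta_1\mathbb E_1[In_s].\tag{7}$$

By (5), $\mathbb E_1I\ge\mathbb EI-4w\ge1/4$. The last term of (7) is therefore at most $-m\delta/(16C)$. The middle term is $O(m\delta w^{C-2})$. As $C\ge3$, it is at most $m\delta/(32C)$ once $w_0$ is small.

For the first term, put $W_s=I|U_s|\le\tau$, and let $\kappa'$ be the conjugate exponent of $\kappa$. Since $S^{1/\kappa}=e$,
$$\|W_s\|_{\kappa'}\le(\mathbb E_0W_s)^{1-1/\kappa}\tau^{1/\kappa}\le e(\mathbb E_0W_s+\tau/S).$$
Hölder's inequality and (5) also give $\mathbb E_0W_s\le\mathbb EW_s+2w\|W_s\|_{\kappa'}$. Because $2ew\le1/2$, it follows that
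$$\|W_s\|_{\kappa'}\le2e(\mathbb EW_s+\tau/S).$$
These bounds sum to at most $4e\tau$. By Hölder's inequality again, the first terms of (7) sum over $s$ to $O(w^{C-1}\tau)$.

Comparing with (6) gives $n\delta\lesssim\bar{\mathcal R}^2+w^{C-1}\bar{\mathcal R}^1$. Thus, for a constant $A$,
$$\frac w{\sqrt{\ln S}}\le A(\rho_2+w^{C-1}\rho_1)\qquad\text{for all }w\in(0,w_0].\tag{8}$$
If $2A\rho_2\sqrt{\ln S}\le w_0$, substituting this value for $w$ in (8) proves (c). Otherwise $\rho_2\gtrsim(\ln S)^{-1/2}$, and (c) follows from (a). ∎

**Remark 1.** The proof still applies if the BS sees every channel's reward in every slot. Observing the channel state and updating all contexts at once, as in [1], therefore does not avoid these bounds. Parts (a) and (c) use fixed cluster distributions, which may be disclosed to the policy.

## V. Attaining the Bounds with Unknown Clusters

### A. Estimating the Target without Cluster Labels

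We will give each location a noisy target whose average is accurate within every cluster. The construction interpolates at the atoms of a fitted mixture.

Let $d\le N$ and $a_1,\dots,a_C\in[-1,1]^d$, with repetitions allowed. Using the Euclidean norm, define
$$\Pi(z)=\min_j\prod_{l\ne j}\|z-a_l\|.$$
This is the product of the $C-1$ smallest distances from $z$ to the nodes.

**Lemma 3.** Let $G$ and $\hat G$ be probability measures on $[-1,1]^d$ whose mixed moments up to degree $p$ differ by at most $\eta$. Suppose that one of the following holds:

(i) $p=C$, and for some $C'\le C$, the measure $G$ is uniform on a multiset of $C'$ points and $\hat G$ is uniform on $a_1,\dots,a_{C'}$;

(ii) $p=2C-1$, the measure $G$ has at most $C$ atoms, and $\hat G$ is supported on $\{a_1,\dots,a_C\}$.

Then $\int\Pi\,dG\lesssim\eta^{(C-1)/p}$.

*Proof:* Let $z$ be an atom of $G$ with weight $\omega$ and $\Pi(z)>0$. It suffices to show that
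$$\omega\,\Pi(z)^{p/(C-1)}\lesssim\eta,\tag{9}$$
because $\omega\le\omega^{(C-1)/p}$ and there are at most $C$ atoms.

With positive probability, a random unit vector $u$ satisfies $|\langle u,z-a_j\rangle|\gtrsim\|z-a_j\|$ for all $j$. Projection onto such a $u$ preserves the hypotheses up to constants. We may thus work in a bounded interval of the line. Let $d_1\le\dots\le d_C$ be the distances from $z$ to the nodes. Note that $d_C\ge\Pi(z)^{1/(C-1)}$.

In case (i), consider the two monic polynomials whose roots are the two multisets. By Newton's identities, their coefficients differ by $O(\eta)$. Evaluating at $z$ gives $\prod_{j\le C'}|z-a_j|\lesssim\eta$. Hence $\Pi(z)d_C\lesssim\eta$, which implies (9).

In case (ii), sort the nodes and put $Q(v)=\prod_j(v-a_j)$. One of the $C+1$ open intervals
$$(-\infty,a_1),\quad(a_1,a_2),\quad\dots,\quad(a_C,\infty)$$
contains no atom of $G$. According as it is the first interval, some $(a_j,a_{j+1})$, or the last interval, take
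$$P(v)=\frac{Q(v)^2}{v-a_1},\qquad \frac{Q(v)^2}{(v-a_j)(v-a_{j+1})},\qquad\text{or}\qquad\frac{Q(v)^2}{a_C-v}.$$
This polynomial has bounded coefficients and degree at most $2C-1$. It vanishes at every node and is nonnegative on the support of $G$. Therefore
$$\omega P(z)\le\int P\,d(G-\hat G)\lesssim\eta.$$
Finally, $P(z)\gtrsim Q(z)^2/d_C=\Pi(z)^2d_C$, which gives (9). ∎

Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz. For $\theta\in(0,1]$, let $f_\theta$ be its convolution with a centered Gaussian of covariance $\theta^2I_d$. Then
$$|f_\theta-f|\lesssim\theta,\qquad\|\nabla^jf_\theta\|\lesssim\theta^{1-j}\quad(1\le j\le C).\tag{10}$$
The second bound follows by placing one derivative on $f$ and the rest on the kernel.

Write $\int_{[v_0,\dots,v_j]}\varphi$ for the integral of $\varphi(\sum_lt_lv_l)$ over the simplex $t_l\ge0$, $\sum_lt_l=1$, with measure $dt_1\cdots dt_j$. Define the following multi-affine form of the Kergin interpolant:
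$$\Psi(X_1,\dots,X_{C-1})=\sum_{j=0}^{C-1}\int_{[a_1,\dots,a_{j+1}]}\nabla^jf_\theta\,[X_1-a_1,\dots,X_j-a_j].\tag{11}$$

**Lemma 4.** Put $\lambda=\theta^{2-C}$. Let $X_1,\dots,X_{C-1}$ be independent, with common mean $z\in[-1,1]^d$ and coordinate variances at most $1$. Then
$$|\mathbb E\Psi-f(z)|\lesssim\theta+\lambda\Pi(z),\qquad\operatorname{Var}\Psi\lesssim\lambda^2.$$
Whenever all $X_j\in[-2,2]^d$, we also have $|\Psi-f(z)|\lesssim\lambda$.

*Proof:* The term $j=0$ of (11) is $f_\theta(a_1)=f(z)+O(1)$. By (10), each other term is $O(\lambda\prod_{l\le j}\|X_l-a_l\|)$. This proves the variance bound and the last assertion.

By independence, $\mathbb E\Psi=\Psi(z,\dots,z)$. For any list $B$ of points, the fundamental theorem of calculus gives the identity (see [13])
$$\int_{[B,v]}\varphi-\int_{[B,v']}\varphi=\int_{[B,v,v']}\partial_{v-v'}\varphi.$$
Set
$$E_j=\int_{[a_1,\dots,a_j,z]}\nabla^jf_\theta\,[z-a_1,\dots,z-a_j].$$
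The identity shows that $E_j-E_{j+1}$ is the $j$-th term of $\Psi(z,\dots,z)$. Hence $f_\theta(z)-\mathbb E\Psi=E_C$.

The quantity $E_C$ is symmetric in the nodes, so relabel them to make $a_C$ farthest from $z$. The identity now writes $E_C$ as a difference of two integrals of $\nabla^{C-1}f_\theta\,[z-a_1,\dots,z-a_{C-1}]$. Each is $O(\lambda\Pi(z))$ by (10). ∎

### B. The Moment Matching Algorithm

The algorithm, MM$(D,\theta)$, runs one copy per context on a common clock. We describe one copy and drop the context from the notation. A *visit* to $s$ now means a slot with location $s$ and this context.

A *window of size $\ell$* consists of $\lceil2S\ell/q_0\rceil$ consecutive slots. It is *regular* if each location receives between $\ell$ and $6\ell/q_0$ visits. By Chernoff's bound, regularity fails with probability at most $2Se^{-\ell/4}$.

A *batch of size $b$* is a window of size $Nb$ in which each location cycles through a specified set of channels. It records the mean of the first $b$ rewards from each channel, counting missing rewards as zero.

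For constants $A_1\ge1$ and $A_2\ge16$ fixed below, put
$$\lambda=\theta^{2-C},\quad\epsilon=A_1\sqrt{\frac{\ln S}m},\quad\sigma=4C\epsilon,\quad\epsilon_j=2^j\epsilon,\quad b_j=\Big\lceil\frac{4(j+\ln S)}{\epsilon_j^2}\Big\rceil.$$
Let $J$ be the largest index with $\epsilon_J\le1$.

**Algorithm 1: MM$(D,\theta)$**

1. **Group.** Start with one group containing all locations, with all channels active and residual rank $D'=D$. For stages $j=J,\dots,0$:
   - Run a batch of size $b_j$ on the active channels, obtaining vectors $\hat\mu_s$.
   - Split each group into the connected components of the relation $\|\hat\mu_s-\hat\mu_{s'}\|_\infty\le2\epsilon_j$.
   - In each new group, take one member's vector as the center $\bar\mu$.
   - Deactivate the channels whose entries in $\bar\mu$ are more than $8C\epsilon_j$ from its $D'$-th largest entry. Reduce $D'$ by the number removed from above.

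2. **Set targets.** Run $p+C-1$ batches of size $b_0$ on the active channels. In each group $B$:
   - Subtract $\bar\mu$ from the batch means and divide by $\sigma$, obtaining $X_s^{(1)},\dots,X_s^{(p+C-1)}$.
   - Estimate each mixed moment of degree $l\le p$ by $|B|^{-1}\sum_{s\in B}X^{(1)}_{s,i_1}\cdots X^{(l)}_{s,i_l}$.
   - Choose a measure $\hat G$ on the cube $[-1,1]^d$, where $d$ is the number of active channels, to minimize the largest moment discrepancy. In the equal class, require it to be uniform on a multiset of $\lceil C|B|/S\rceil$ points. In the arbitrary class, allow at most $C$ atoms.
   - Pad these points by repetition to obtain $a_1,\dots,a_C$. Let $f(z)$ be the $D'$-th largest entry of $\bar\mu/\sigma+z$, and set $Y_s=\sigma\Psi(X_s^{(p+1)},\dots,X_s^{(p+C-1)})$.

3. **Find extremes.** Run a batch of size $\lceil64h^{-2}\ln S\rceil$ on all channels. At each location, call the empirically best channel *high* and the empirically worst channel *low*.

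4. **Wait.** Allocate any active channel until only a window of size $\ell_*=\lceil A_2\lambda m\epsilon\rceil$ remains.

5. **Balance.** Let $Z_s$ be the sum of $r_t-Y_s$ over all visits to $s$ so far. Allocate the high channel if $Z_s<0$ and the low channel otherwise.

### C. Regret Analysis for MM$(D,\theta)$

Call stage $j$ *good* if its window is regular and all its recorded means are within $\epsilon_j$ of the true means. By Hoeffding's inequality and $N\ge4$, it is bad with probability $O(S^{-3}e^{-4j})$.

**Lemma 5.** Suppose that stages $J,\dots,j$ are good. After stage $j$, every group is a union of clusters. At each location $s$, the target $\mu_s^*$ is the $D'$-th largest active mean. Every active channel $i$ satisfies
$$|\mu_{i,s}-\bar\mu_i|\le4C\epsilon_j,\qquad|\mu_{i,s}-\mu_s^*|\le16C\epsilon_j.$$

*Proof:* We use induction over the stages. Two locations in one cluster are linked, so clusters are never split. Linked locations have active mean vectors within $4\epsilon_j$ of each other. Any two clusters in a component are joined by a chain of at most $C-1$ such links. This gives the first inequality, before any deactivation.

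Order statistics are 1-Lipschitz in the maximum norm. The $D'$-th largest entry of $\bar\mu$ is therefore within $4C\epsilon_j$ of $\mu_s^*$. It follows that channels removed from above have means strictly above $\mu_s^*$, and those removed from below have means strictly below it. The rank update is thus correct. The second inequality follows from the triangle inequality. ∎

**Theorem 2.** In either class of Section III, suppose that
$$S^{-1/(2p)}\le\theta\le1,\qquad n\ge A_0\theta^{4-2C}S\ln S.\tag{12}$$
Then MM$(D,\theta)$ satisfies
$$\rho_1\lesssim\theta^{2-C}\sqrt{\ln S},\qquad\rho_2\lesssim\theta\sqrt{\ln S}+\sqrt{S/n}.$$
For $C\ge3$, the term $\sqrt{S/n}$ can be omitted.

*Proof:* By the triangle inequality, it suffices to treat one context. We choose $A_1$, $A_2$ and $A_0$ in that order. Condition (12) gives $\lambda\epsilon\le A_1/\sqrt{A_0}$, so $\lambda\epsilon$ may be assumed small. We also have
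$$\ln S\le m\epsilon^2\le m\epsilon,\qquad\lambda\le\theta\sqrt S.\tag{13}$$

*1) The schedule fits.* Steps 1 and 2 take $O(S\epsilon^{-2}\ln S)=O(n/A_1^2)$ slots. This is at most $n/2$ for large $A_1$. Steps 3 and 5 take $O(A_2\lambda n\epsilon)$ slots, which is at most $n/2$ for large $A_0$.

*2) Type 1 regret.* Let $H=\sum_t|g_t|$, summed over this context, and let $\Omega$ be the event that all stages are good. Steps 3 and 5 always contribute $O(\lambda n\epsilon)$ to $H$.

If all earlier stages are good, the active channels entering stage $j$ are within $O(\epsilon_j)$ of the target. This follows from Lemma 5, or from $\epsilon_J>1/2$ when $j=J$. The stages before the first bad one therefore contribute
$$O\Big(S\sum_jb_j\epsilon_j\Big)=O(S\epsilon^{-1}\ln S)=O(n\epsilon).$$
On $\Omega$, Steps 2 and 4 also contribute $O(n\epsilon)$, so $H\lesssim\lambda n\epsilon$.

If stage $j$ is the first bad one, then $H\lesssim\lambda n\epsilon+n\epsilon_j$, because active sets only shrink. Summing over $j$ gives
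$$\mathbb EH\lesssim\lambda n\epsilon,\qquad\mathbb E[H\mathbb 1_{\Omega^c}]\lesssim S^{-3}\lambda n\epsilon.$$
Since $n\epsilon=A_1\sqrt{Sn\ln S}$, the bound on $\rho_1$ follows.

*3) Decomposing Type 2 regret.* Let $n_s$ count all visits to $s$. Let $\Omega'\subset\Omega$ be the event that the following also hold:

- all later windows are regular, and every $n_s\le2m$;
- the batch means in Steps 2 and 3 have errors at most $\epsilon$ and $h/4$, respectively;
- at each $s$, the sum of $r_t-\mu_{i_t,s}$ over the visits before Step 5 is at most $2m\epsilon$ in absolute value.

The Chernoff, Hoeffding and Azuma inequalities give $\Pr(\Omega\setminus\Omega')\lesssim S^{-3}$. By (13), the complement of $\Omega'$ contributes $O(S^{-3}\lambda n\epsilon)=O(\theta n\epsilon)$ to $\mathcal R^2$.

With $Z_s$ evaluated at the horizon,
$$\sum_{t:s_t\in\mathcal S_c}g_t=\sum_{t:s_t\in\mathcal S_c}(\mu_{i_t,s_t}-r_t)+\sum_{s\in\mathcal S_c}Z_s+\sum_{s\in\mathcal S_c}n_s(Y_s-\mu_s^*).\tag{14}$$
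The first sum on the right is a martingale. Its expected absolute value is at most $\sqrt n\le\theta n\epsilon$.

*4) The balances.* On $\Omega$, Lemma 5 shows that $z_s=(\mu_s-\bar\mu)/\sigma$ lies in the cube and that $\sigma f(z_s)=\mu_s^*$. Here $\mu_s$ is the vector of active means. On $\Omega'$, Lemma 4 gives $|Y_s-\mu_s^*|\lesssim\lambda\epsilon$, which is at most $h/4$ for large $A_0$. In particular, $Y_s\in[0,1]$ by (1).

On $\Omega'$, regularity and (13) bound the absolute loss at each location before Step 5 by $O(m\epsilon)$. Thus $|Z_s|\le A_3\lambda m\epsilon$ when Step 5 starts, for a constant $A_3$ independent of $A_2$ and $A_0$.

Condition on all arrivals and on the history before Step 5, which together determine $\Omega'$. On that event, the high channel has mean at least $Y_s+h/4$, and the low channel has mean at most $Y_s-h/4$. Each increment of $Z_s$ lies in $[-1,1]$.

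Put $\beta=h/8$, and let $Z_s'$ be the balance after the next visit. Treating $|Z_s|\ge1$ and $|Z_s|<1$ separately, and using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
$$\mathbb E\big[e^{\beta|Z_s'|}\mid\text{past}\big]\le(1-\beta^2)e^{\beta|Z_s|}+2.$$
There are at least $\ell_*$ visits in Step 5. At the horizon, the conditional expectation of $e^{\beta|Z_s|}$ is therefore at most
$$\exp(\beta A_3\lambda m\epsilon-\beta^2\ell_*)+2/\beta^2.$$
This is bounded if $A_2\ge A_3/\beta$. Hence $\sum_s\mathbb E[|Z_s|\mathbb 1_{\Omega'}]\lesssim S$.

*5) The targets.* Condition on an outcome of Step 1 in $\Omega$ and on all arrivals, with regular windows and $n_s\le2m$. We drop the remaining restrictions in $\Omega'$, which can only increase an expected absolute value. The vectors $X_s^{(l)}$ are then independent, with means $z_s$ and coordinate variances at most $1$.

For a group $B$, let $G$ be the empirical measure of $(z_s)_{s\in B}$. Each moment estimate is unbiased for $G$ and has variance $O(1/|B|)$. Since $B$ is a union of clusters, $G$ is a feasible choice in Step 2. The largest moment discrepancy $\eta$ between $G$ and $\hat G$ is thus at most twice the largest estimation error, so $\mathbb E\eta\lesssim|B|^{-1/2}$. Lemma 3 and Jensen's inequality give
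$$\mathbb E\sum_{s\in B}\Pi(z_s)\lesssim|B|^{1-(C-1)/(2p)}\le S\theta^{C-1}.$$

Now condition also on the first $p$ batches of Step 2. The $Y_s$ are independent. By Lemma 4, each has bias $O(\epsilon\theta+\epsilon\lambda\Pi(z_s))$ and variance $O(\epsilon^2\lambda^2)$. There are at most $C$ groups. Averaging over the first $p$ batches, the last sum in (14) therefore has expected absolute value
$$O\big(m\epsilon(S\theta+\lambda S\theta^{C-1}+\lambda\sqrt S)\big)=O(\theta n\epsilon),$$
by (13) and $\lambda\theta^{C-1}=\theta$.

Altogether, $\mathcal R^2\lesssim\theta n\epsilon+S$, which is the stated bound on $\rho_2$. For $C\ge3$, condition (12) gives $\theta\ge\theta^{C-2}\ge\sqrt{S/n}$, so the second term is absorbed. ∎

## VI. The Regret Frontier

**Corollary 1.** In either class of Section III, the following hold.

(a) If $C\ge3$, then for every policy there is a $\theta$ for which both worst-case regrets of MM$(D,\theta)$ are at most $O(\ln^2S)$ times those of the policy.

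(b) If $C\ge3$, the minimax Type 2 regret is within a factor $O(\ln S)$, in either direction, of
$$\sqrt{Sn}\,\max\big\{S^{-1/(2p)},\ (S/n)^{1/(2C-4)}\big\}.$$

(c) If $C\ge2$ and $n\ge S^2$, then
$$S^{-1/(2p)}\lesssim\inf\rho_2\lesssim S^{-1/(2p)}\sqrt{\ln S},$$
where the infimum is over all policies. For $C=2$, the upper bound is attained together with $\rho_1\lesssim\sqrt{\ln S}$.

*Proof:* Every policy has $\mathcal R^1\le n$, that is, $\rho_1\le\sqrt m$.

For (a), let $(\rho_1,\rho_2)$ belong to the given policy. Take $\theta=\min\{1,A\rho_2(\ln S)^{3/2}\}$ for a large constant $A$. Theorem 1(b) gives $\theta\ge S^{-1/(2p)}$. If $\theta<1$, Theorem 1(c) gives $\theta^{2-C}\lesssim\rho_1/(A\sqrt{\ln S})$, so (12) holds. If $\theta=1$, then (12) follows from (3), and $\rho_1\gtrsim1$ by Theorem 1(a). In both cases, Theorem 2 proves the claim.

For (b), the lower bound follows from Theorem 1(b), (c) and $\rho_1\le\sqrt m$. For the upper bound, take the smallest $\theta$ allowed by (12).

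For (c), the choice $\theta=S^{-1/(2p)}$ satisfies (12) for large $S$, because $(C-2)/p<1$. Also $\sqrt{S/n}\le\theta$. Apply Theorems 1(b) and 2. ∎

**Remark 2.** Theorem 1(a) and Theorem 2 with $\theta=1$ show that the minimax Type 1 regret is $\sqrt{Sn}$ within a factor $O(\sqrt{\ln S})$. Any worst-case bound obtained through $\mathcal R^2\le\mathcal R^1$ therefore loses a power of $S$ when $n\ge S^2$. For $C\ge3$, however, that inequality is tight in the worst case, up to logarithms, for every policy with near-minimax Type 1 regret. The gain requires a policy with larger Type 1 regret.

## VII. Conclusion and Future Work

For an intermediate-rank user with fixed headroom and uniform mobility, cancellation lowers the worst-case Type 2 regret at long horizons by a power of the number of locations. The power depends on the number of clusters and on whether their sizes are known to be equal. With at least three clusters, reducing Type 2 regret below $\sqrt{Sn}$ by a factor $F$ raises Type 1 regret by $F^{C-2}$, up to logarithms.

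We have treated $N$, $K$, $C$, $h$ and $q_0$ as constants, and our upper and lower bounds differ by powers of $\ln S$. The sharp dependence on these parameters remains open. So does the frontier when several users compete for the extreme channels that are needed to balance their accounts.
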